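# A SHORT CONVERGENCE PROOF FOR THE MODIFIED FILTER RETROSPECTIVE TRUST REGION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the convergence theorem of Chen, Sun, de Sampaio and Yuan for their filter retrospective trust region algorithm, with one misprinted symbol in its filter update corrected. If the iterates and the model Hessians are bounded and the steps give the usual sufficient model decrease, then the algorithm stops at a critical point or a subsequence of the gradients tends to zero. The proof looks only at steps that end near the upper limit of the objective values. This removes the three-case analysis and the summation of function decreases used before. The objective need only be continuously differentiable.

**Key words:** *unconstrained optimization, multidimensional filter, retrospective trust region method, global convergence.*

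**Mathematics Subject Classification:** *65K05, 90C30, 90C26.*

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ has a continuous gradient.

A trust-region method for (1.1) takes a trial step that reduces a quadratic model within a ball. In the classical method [3, 11], the ratio of actual to predicted reduction decides both the fate of the step and the next radius. Bastin et al. [1] proposed to choose the radius retrospectively, by testing the new model on the step just taken. Rieussec and Bastin [12] have recently analyzed this and other radius rules in a common framework, in which the objective values never increase.

Filters were introduced by Fletcher and Leyffer [5]. Gould, Sainvitu and Toint [8] adapted the multidimensional filter of [7] to (1.1), so that a step may be accepted because it improves the gradient, even if it raises $f$. Related algorithms appear in [4] and, with a retrospective update, in [10]. Chen, Sun, de Sampaio and Yuan [2] combined a relaxed filter with a weighted mean of the classical and retrospective ratios in their algorithm MFRTR. Their main result [2, Theorems 3.4–3.6] is that, under standard assumptions, MFRTR stops at a critical point or satisfies $\liminf_k\|\nabla f(x_k)\|=0$. Their proof follows [8]. It has three cases, according to whether the successful iterations and the filter additions are finite or infinite in number, and each case relies on a further argument from [8].

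In this paper we prove the whole result by one argument. Suppose that the gradients stay away from zero, and let $L=\limsup_k f(x_k)$. Every late step that passes the ratio test then ends a fixed amount below $L$. Hence the filter is eventually never reset, and the infinitely many steps that end near the level $L$ must all enter it. A filter of bounded gradients cannot admit that many.

The two supporting ideas are known, and we prove both in full. The lower bound on the radius is classical [3, 11], and its retrospective version is due to [1]. The separation of filter entries comes from [6, 7, 8] and is also used in [2]. Our contribution is to organize the proof around $L$, which to our knowledge has not been done for these methods. It is related in spirit to the tracking of the largest recent function value in nonmonotone line searches [9].

Section 2 states the algorithm and Section 3 contains the complete proof. Section 4 compares it with the earlier proof and explains the misprint.

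Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $[v]_j$ is the $j$-th component of $v$. We write $g=\nabla f$ and $g_k=g(x_k)$.

## 2 The Algorithm

### 2.1 The weighted retrospective update

The model at $x_k$ is

$$m_k(x_k+s)=f(x_k)+g_k^Ts+\tfrac12 s^TB_ks .$$

For a step $s_k$ with $\|s_k\|\leqslant\Delta_k$, put

$$x_k^+=x_k+s_k,\qquad p_k=m_k(x_k)-m_k(x_k^+),\qquad \rho_k=\frac{f(x_k)-f(x_k^+)}{p_k}.$$

If the step is accepted, the retrospective and weighted ratios are

$$\widetilde\rho_{k+1}=\frac{f(x_k)-f(x_{k+1})}{m_{k+1}(x_k)-m_{k+1}(x_{k+1})},\qquad \widehat\rho_{k+1}=\lambda\widetilde\rho_{k+1}+(1-\lambda)\rho_k,$$

and the next radius satisfies

$$\Delta_{k+1}\in\begin{cases}[\gamma_1\Delta_k,\ \gamma_2\Delta_k], & \text{if } \widehat\rho_{k+1}<\eta_1,\\ [\gamma_2\Delta_k,\ \Delta_k], & \text{if } \eta_1\leqslant\widehat\rho_{k+1}<\eta_2,\\ [\Delta_k,\ \gamma_3\Delta_k], & \text{if } \widehat\rho_{k+1}\geqslant\eta_2 .\end{cases} \tag{2.1}$$

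If the denominator of $\widetilde\rho_{k+1}$ vanishes, a case not specified in [2], any of the three intervals may be used.

### 2.2 The multidimensional filter

A filter $\mathcal F$ is a finite set of gradients. For $\mathcal F\neq\emptyset$, let $\Phi(\mathcal F)=\min\{\|w\|:w\in\mathcal F\}$.

**Definition 2.1.** A vector $v$ is *acceptable* for $\mathcal F$ if each $w\in\mathcal F$ has an index $j$ with

$$|[v]_j|\leqslant|[w]_j|-\gamma_g\Phi(\mathcal F). \tag{2.2}$$

To *add* $v$ to $\mathcal F$ is to insert $v$ and delete the entries $w$ with $|[w]_j|>|[v]_j|$ for all $j$.

This is the standard deletion of entries dominated by the new one. In [2] the deletion test is printed with $x_k$ in place of the new point $x_k^+$. Example 4.1 shows that this symbol has to be corrected.

### 2.3 Statement of the algorithm

The following is Algorithm 2.3 of [2], with its acceptance tests grouped by outcome. As in the analysis of [2], the stopping tolerance is zero.

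**Algorithm 2.2. MFRTR**

**Step 0: *Initialization.*** Choose $x_0$, $\Delta_0>0$ and constants
$$0\leqslant\lambda\leqslant1,\quad 0<\eta<1,\quad 0<\eta_1<\eta_2<1,\quad 0<\gamma_1\leqslant\gamma_2<1\leqslant\gamma_3,\quad 0<\gamma_g<1/\sqrt n.$$
Set $\mathcal F=\emptyset$, $f_{sup}=f(x_0)$ and $k=0$, and form $m_0$.

**Step 1: *Trial step.*** If $g_k=0$, stop. Otherwise compute $s_k$ by approximately minimizing $m_k(x_k+s)$ over $\|s\|\leqslant\Delta_k$. The flag `NONCONVEX` records whether $m_k$ was found to be nonconvex.

**Step 2: *Acceptance.*** If $f(x_k^+)\leqslant f_{sup}$, accept the step in the following two cases.

- **(a)** $\rho_k\geqslant\eta$. If `NONCONVEX` is true, also perform a *reset*: set $f_{sup}=f(x_k^+)$ and $\mathcal F=\emptyset$.
- **(b)** $\rho_k<\eta$, `NONCONVEX` is false, and $g(x_k^+)$ is acceptable for $\mathcal F$. In this case add $g(x_k^+)$ to $\mathcal F$.

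In all other situations reject the step. Set $x_{k+1}=x_k^+$ after acceptance and $x_{k+1}=x_k$ after rejection.

**Step 3: *Radius update.*** Form $m_{k+1}$. Choose $\Delta_{k+1}$ by (2.1) after acceptance, and in $[\gamma_1\Delta_k,\gamma_2\Delta_k]$ after rejection. Increase $k$ by one and return to Step 1.

An iteration whose step is accepted is called *successful*.

**Remark 2.3.** By Step 2, the current iterate always satisfies $f(x_k)\leqslant f_{sup}$, and $f_{sup}$ never increases. This has two consequences.

(i) If $p_k>0$ and $\rho_k\geqslant\eta$, then $f(x_k^+)<f(x_k)\leqslant f_{sup}$, so iteration $k$ is successful.

(ii) After a reset at iteration $k$, we have $f(x_l)\leqslant f(x_{k+1})$ for all $l>k$.

## 3 Convergence Analysis

We use the following assumptions.

**A1** $f$ is continuously differentiable on $\mathbb R^n$.

**A2** The sequence $\{x_k\}$ is bounded.

**A3** The sequence $\{B_k\}$ is bounded.

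**A4** There is $\kappa\in(0,1)$ such that every trial step satisfies
$$p_k\geqslant\kappa\|g_k\|\min\Big\{\frac{\|g_k\|}{1+\|B_k\|},\ \Delta_k\Big\}.$$

These are the hypotheses of Theorems 3.4–3.6 in [2], where A4 is condition (3.4), except that $f$ is there twice continuously differentiable.

We first bound the radius and the predicted reduction from below.

**Lemma 3.1.** *Let A1–A4 hold. Suppose that Algorithm 2.2 does not stop and that $\inf_k\|g_k\|>0$. Then $\inf_k\Delta_k>0$ and $\inf_kp_k>0$.*

*Proof.* By A3 and A4 there is $c>0$ with

$$p_k\geqslant c\min\{1,\Delta_k\}\quad\text{for all }k, \tag{3.1}$$

so it suffices to treat the radii. Suppose that $\inf_k\Delta_k=0$. Then the set

$$\mathcal K=\{k:\ \Delta_{k+1}<\min\{\Delta_0,\dots,\Delta_k\}\}$$

is infinite, and $\Delta_k\leqslant\Delta_{k+1}/\gamma_1\to0$ along $\mathcal K$. All limits below are taken along $\mathcal K$.

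The gradient is uniformly continuous on bounded sets, so the mean value theorem, A2 and A3 give

$$f(x_k)-f(x_k^+)=-g_k^Ts_k+o(\Delta_k)=p_k+o(\Delta_k).$$

By (3.1), $\rho_k\to1$. For large $k\in\mathcal K$ the step is therefore accepted, by Remark 2.3(i), and in the same way

$$m_{k+1}(x_k)-m_{k+1}(x_{k+1})=-g_{k+1}^Ts_k+\tfrac12s_k^TB_{k+1}s_k=p_k+o(\Delta_k).$$

Thus $\widetilde\rho_{k+1}$ is eventually defined and tends to $1$, and so does $\widehat\rho_{k+1}$. Now (2.1) gives $\Delta_{k+1}\geqslant\Delta_k$ for large $k\in\mathcal K$, contrary to the definition of $\mathcal K$. □

We can now prove the main result.

**Theorem 3.2.** *Let A1–A4 hold. Then either Algorithm 2.2 stops at an iterate with $g_k=0$, or*

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{3.2}$$

*If only finitely many iterations are successful, the first alternative holds.*

*Proof.* Suppose that neither alternative holds. Then $\varepsilon=\inf_k\|g_k\|>0$, and Lemma 3.1 gives $\delta>0$ with $\eta p_k\geqslant2\delta$ for all $k$. Let

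$$L=\limsup_{k\to\infty}f(x_k),$$

which is finite by A1 and A2. Choose $k_0$ with $f(x_k)\leqslant L+\delta$ for all $k\geqslant k_0$. Then

$$k\geqslant k_0\ \text{ and }\ \rho_k\geqslant\eta\quad\Longrightarrow\quad f(x_{k+1})\leqslant f(x_k)-2\delta\leqslant L-\delta. \tag{3.3}$$

In particular, no reset occurs from $k_0$ on, since by Remark 2.3(ii) it would force $L\leqslant L-\delta$.

Each rejection multiplies the radius by at most $\gamma_2<1$, so by Lemma 3.1 every run of rejections is finite. Since $f(x_k)>L-\delta$ for infinitely many $k$, the set

$$\mathcal H=\{k\geqslant k_0:\ \text{iteration $k$ is successful and } f(x_{k+1})>L-\delta\}$$

is infinite. By (3.3), every $k\in\mathcal H$ falls under Step 2(b) and adds $g_{k+1}$ to the filter.

Let $k<l$ belong to $\mathcal H$. Without resets, an entry is deleted only when it is replaced by one whose components are smaller in absolute value. So at the start of iteration $l$ the filter contains some $w$ with $|[w]_j|\leqslant|[g_{k+1}]_j|$ for all $j$. All entries are gradients at iterates, so $\Phi(\mathcal F)\geqslant\varepsilon$. By (2.2), for some $j$,

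$$|[g_{l+1}]_j|\leqslant|[w]_j|-\gamma_g\varepsilon\leqslant|[g_{k+1}]_j|-\gamma_g\varepsilon .$$

The infinitely many vectors $g_{k+1}$, $k\in\mathcal H$, are thus at mutual distance at least $\gamma_g\varepsilon$. This is impossible, because they are bounded by A1 and A2.

Finally, a run that never stops and has finitely many successful iterations has an eventually constant nonzero gradient, which (3.2) excludes. □

**Remark 3.3.** By A1 and A2, (3.2) means that some limit point of $\{x_k\}$ is critical. The proof does not use the rule that sets `NONCONVEX` or the upper bound on $\gamma_g$. It is also unchanged if $\lambda\in[0,1]$ varies with $k$, or if the initial $f_{sup}$ exceeds $f(x_0)$, as the experiments of [2] allow.

## 4 Comparison and an Example

The last assertion of Theorem 3.2 gives Theorem 3.4 of [2], and (3.2) gives Theorems 3.5 and 3.6 of [2]. The simplest earlier proof known to us is the scheme of [8] as applied in [2]. The papers [4, 10] treat other algorithms, and [12] does not allow steps that increase $f$. Table 1 shows what becomes of each part of that scheme.

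Table 1: The parts of the earlier proof and their replacements.

| Part of the earlier proof | Source | In Section 3 |
|---|---|---|
| Model error bounds, explicit radius threshold, lower bound on the radius | [2, (3.5)–(3.7), Lemma 3.3], drawing on [1]; [8, Lemma 3.4] | Two first-order expansions in Lemma 3.1 |
| Summed decrease over the resets | [2, Lemma 3.1] | Not needed |
| Finiteness of the number of resets | [8, Theorem 3.5] | The sentence after (3.3) |
| Case of finitely many successes | [2, Theorem 3.4] | No separate case; rejections shrink the radius |
| Case of infinitely many filter additions | [2, Theorem 3.5] | The same separation idea, applied to $\mathcal H$ |
| Case of infinitely many successes and finitely many additions | [2, Theorem 3.6], referred to [8, Theorem 3.8] | Not needed |

The saving comes from (3.3), which both excludes late resets and produces infinitely many filter additions. Section 3 uses no outside result beyond elementary analysis. It also accounts for deleted filter entries and for a vanishing retrospective denominator, which are not discussed in the proof in [2].

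It remains to justify the correction in Definition 2.1. Read literally, the text of [2] deletes the entries dominated by the old gradient $g(x_k)$, which need not belong to the filter. Under that reading the theorem would be false. The following example plays no role in the proof above.

**Example 4.1.** Let $a=(1,0)^T$ and $b=(0,1)^T$. Take a smooth, compactly supported $f$ on $\mathbb R^2$ with

$$f(0)=0,\quad f(a)=f(b)=\tfrac32,\quad g(0)=(-1,-1)^T,\quad g(a)=(3,2)^T,\quad g(b)=(2,3)^T.$$

Let $x_0=a$, $\Delta_0=1$, $\lambda=0$, $\gamma_1=\gamma_2=\frac12$, $\gamma_3=2$ and $\gamma_g=0.1$. Of the positive definite matrices

$$\begin{pmatrix}3&2\\2&3\end{pmatrix},\qquad\begin{pmatrix}3&1\\1&1\end{pmatrix},\qquad\begin{pmatrix}1&1\\1&3\end{pmatrix},$$

use the first as $B_k$ at $a$ and $b$, and the other two alternately at $0$. The exact model minimizers give unit steps along the cycle $a,0,b,0,a,\dots$. Steps to $0$ have $\rho_k=1$ and steps from $0$ have $\rho_k=-3$, so the radii may be taken as $1,2,1,2,\dots$.

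Under the literal rule, each addition deletes all older entries, because $g(0)$ dominates them. Since $2\leqslant3-0.1\sqrt{13}$, each of $g(a)$ and $g(b)$ is acceptable for the filter consisting of the other. Also $f\leqslant f_{sup}=\frac32$ along the cycle. Every step is therefore accepted, and $\|g_k\|\geqslant\sqrt2$ for all $k$, although A1–A4 hold.

## 5 Conclusions

For a continuously differentiable objective, with bounded iterates, bounded model Hessians and sufficient model decrease, the convergence theorem for MFRTR follows from one lemma on the radius and one argument at the level $\limsup_k f(x_k)$. That argument uses the radius rule only through Lemma 3.1 and the contraction after a rejection. It therefore applies to any other radius rule with these two properties.
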